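# Simple Standing is the only robustly stable cooperative second-order norm under rare private perception errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Which social norms maintain cooperation when individuals judge one another privately? Earlier classifications compare finitely many norms with two reputations. This study treats second-order norms with any finite number of reputations, deterministic or stochastic, under which initial opinions wash out. The population is infinite and everyone observes every action. Perception errors are independent and have probability $\varepsilon$, action errors have probability $\kappa\varepsilon$, and norms are held fixed as $\varepsilon\to0$. A norm is *stable* if each fixed mutant norm fails to invade for small $\varepsilon$. It is *uniformly stable* if, in addition, one bound on $\varepsilon$ serves for all mutants that override it after one history with a bounded number of defections.

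We prove that a norm which is uniformly stable at two different benefit-to-cost ratios either has vanishing cooperation or is Simple Standing, up to redundant reputations. Uniformity is not needed for norms that are reset by a long chain of cooperation. Conversely, Simple Standing is uniformly stable for $1<b/c<\beta(\kappa)$ and is invaded for $b/c>\beta(\kappa)$. The threshold is explicit, equals $2$ at $\kappa=0$, and grows like $\sqrt\kappa$. When perceptions are shared, infinitely many cooperative norms are stable.

## Introduction

In indirect reciprocity, help is repaid by third parties who know how the helper has behaved. A social norm turns this behavior into a reputation, and a central task of the theory is to find the norms that survive selection. When everyone shares one binary opinion of each person, the classical answer is the "leading eight" [1]. This answer depends on which norms are allowed to compete. Further stable norms appear when a third reputation is admitted [2], and it is natural to ask how much moral complexity is useful [3].

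The problem is harder when opinions are private, because observers who make different errors disagree about whom to punish [4, 5]. Fujimoto and Ohtsuki [6] made this setting tractable for second-order norms, which judge a donor by the action and by the recipient's reputation. They showed that the opinions about a donor are obtained from those about the recipient through one of two affine maps. Under Simple Standing (SS), which condemns only defection against a good recipient, these maps generate infinitely many alternately good and bad classes of individuals.

The same authors then found that SS is the only evolutionarily stable norm with high cooperation among the sixteen binary second-order norms [7]. They also tested the leading eight against unconditional mutants [8]. Murase and Hilbe [9] characterized stability against changes of the action rule through correlations of opinions. With rare assessment errors and no action errors, they obtained the range $1<b/c<2$ for SS.

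These results leave two possibilities open. A norm with more reputations might invade SS. Such a norm might also be stable where SS is not, since graded reputations are known to help in other models of private assessment [10]. Neither question can be decided by enumeration.

In this study, both the wild-type and the mutant may use any finite number of reputations. We work in an infinite population with rare perception errors, and we ask for stability at two values of $b/c$, which excludes norms tuned to a single value. Under a uniformity condition or a resetting condition, both defined below, we prove that every cooperative norm with this property behaves exactly as SS does. We also find the threshold of $b/c$ at which SS loses stability.

## Model

The population is infinite and well mixed. In each interaction a random donor meets a random recipient. The donor either cooperates, paying $c>0$ to give a benefit $b>c$, or defects. We write $0$ for cooperation and $1$ for defection.

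The intended action is reversed with probability $e_1=\kappa\varepsilon$. Everyone observes the interaction, and each observer independently perceives the wrong action with probability $\varepsilon>0$. Throughout, $\kappa\ge0$ is fixed and both error probabilities are below $1/2$. In [6] an error reverses the assigned reputation. With more than two reputations such a reversal has no canonical meaning, so we place the error on perception, as in [5].

**Norms.** A *norm* $W=(S,P_0,P_1,\alpha)$ consists of a finite set $S$ of reputations, two stochastic matrices on $S$, and a vector $\alpha\in[0,1]^S$. None of these depends on $\varepsilon$.

- An observer who holds reputation $s$ for the recipient and perceives action $x$ assigns $s'$ to the donor with probability $P_x(s,s')$.
- A donor who holds reputation $s$ for the recipient intends to defect with probability $\alpha(s)$.

We require that some power $(P_0+P_1)^{n_0}$ has only positive entries. Once transient reputations are deleted, this says that initial opinions wash out.

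SS has two reputations, G and B, with $\alpha(\mathrm G)=0$ and $\alpha(\mathrm B)=1$. It assigns B exactly when the donor is seen to defect against G. We call $W$ a *copy of SS* if $\alpha$ takes values in $\{0,1\}$ and
$$P_x(s,s')>0\quad\Longrightarrow\quad \alpha(s')=x\,(1-\alpha(s)).$$
Merging the reputations with equal $\alpha$ turns such a norm into SS.

**Reputation structure.** Describe an individual by the distribution $p$ on $S$ of the opinions held about it. A donor who takes action $x$ toward a recipient with distribution $p$ acquires the distribution $pK_x$, where
$$K_x=(1-\varepsilon)P_x+\varepsilon P_{1-x}.$$
These are the many-valued versions of the C-map and D-map of [6].

We record the maps applied by a *chain* $a=\cdots a_{-2}a_{-1}$. Here $a_{-1}$ is the individual's last action, $a_{-2}$ is the last earlier action of its recipient, and so on. Taking action $x$ toward chain $a$ gives the donor the chain $ax$.

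Every product of $n_0$ matrices $K_x$ has entries at least $\mathrm{const}\cdot\varepsilon^{n_0}$, so it contracts total variation. Hence $p(a)=\lim_n pK_{a_{-n}}\cdots K_{a_{-1}}$ exists and is independent of $p$. Its dependence on remote letters decays exponentially. A donor defects against chain $a$ with probability
$$g(1|a)=e_1+(1-2e_1)\,p(a)\cdot\alpha ,\qquad g(0|a)=1-g(1|a).$$
If $\alpha$ is not constant, then
$$g(x|a)\ge \mathrm{const}\cdot\varepsilon^{n_0}\quad\text{for all }x,a. \tag{1}$$

There is a unique distribution $\mu$ of chains that is stationary under the step $a\mapsto ax$ with $x\sim g(\cdot|a)$; see the Supplementary Information (SI). For a finite word $w$, let $\mu(w)$ be the probability that the chain ends in $w$. The cooperation rate is $\mu(0)$.

**Mutants.** Let $W'$ be another norm, with action probabilities $g'$. As in [7], rare mutants interact only with wild-types, so their payoff is
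$$\pi(W')=\int\sum_{x}g'(x|a)\,\bigl[b\,g(0|ax)-c(1-x)\bigr]\,d\mu(a). \tag{2}$$
We say that $W'$ *invades* if $\pi(W')>\pi(W)$.

One family of mutants is particularly useful. An observer has the *view* $(s,w)$ of an individual if it perceived the last letters of the chain as $w=w_1\cdots w_n$, and held reputation $s$ for the recipient of the first of these actions. On this view, a wild-type intends to defect with probability
$$\sigma(s,w)=(P_{w_1}\cdots P_{w_n}\alpha)(s).$$
The *variant* $W[s,w,x]$ behaves like $W$, except that it intends action $x$ on the view $(s,w)$.

A variant is itself a norm. Its reputations are the paths $(s_0,y_1,s_1,\dots,y_n,s_n)$ with all $P_{y_i}(s_{i-1},s_i)>0$, and an update appends one step and drops the oldest. Every path can be reached from every other in exactly $n_0+n$ updates.

**Definition.** Fix $b/c>1$.

- $W$ is *stable* if each norm $W'$ fails to invade for all sufficiently small $\varepsilon$. The bound on $\varepsilon$ may depend on $W'$.
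- $W$ is *uniformly stable* if it is stable and, for each $k$, one bound on $\varepsilon$ serves for all variants $W[s,w,x]$ in which $w$ has at most $k$ ones.

Thus a uniformly stable norm cannot be invaded merely by remembering longer stretches of cooperation. Finally, $W$ is *resetting* if there is $m\ge1$ such that $\sigma(s,0^mw)$ is independent of $s$ for every $w$. SS is resetting, and so is every norm that depends on a bounded number of letters of the perceived chain.

## An overview of results

**Theorem 1.** *Let $W$ be a norm. Suppose that, at two different values of $b/c>1$, either*

*(a) $W$ is uniformly stable, or*

*(b) $W$ is stable and resetting.*

*Then either the cooperation rate of $W$ is $O(\varepsilon)$, or $W$ is a copy of SS.*

To state the converse, write $(\xi)_l=\xi(\xi+1)\cdots(\xi+l-1)$, with $(\xi)_0=1$, and define
$$R_j=\sum_{l=0}^{j}\frac{(\kappa+1)_l\,(\kappa+1)_{j-l}}{(\kappa+1)_{j+1}},\qquad \beta(\kappa)=1+\frac1{\max_{j\ge0}R_j}. \tag{3}$$

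**Theorem 2.** *SS has cooperation rate $1-O(\varepsilon)$, and the following hold.*

*(i) If $1<b/c<\beta(\kappa)$, then SS is uniformly stable. Each fixed norm that is not a copy of SS earns strictly less than SS for all small $\varepsilon$. Moreover, $\sup_{W'}[\pi(W')-\pi(\mathrm{SS})]=O(\varepsilon^n)$ for every $n$.*

*(ii) If $b/c>\beta(\kappa)$, then one fixed variant invades SS for all small $\varepsilon$.*

*(iii) The maximum in (3) is attained. We have $\beta(\kappa)=2+\kappa/2$ for $0\le\kappa\le1$, and for all $\kappa\ge0$,*
$$\sqrt{(\kappa+1)/2}\;\le\;\beta(\kappa)-1\;\le\;\sqrt{2(\kappa+1)}.$$

There are only countably many deterministic norms, and a copy of SS has the same function $g$ as SS. The theorems therefore give a classification at a single ratio.

**Corollary.** *Fix $\kappa$. For all but countably many $b/c>1$, every deterministic, uniformly stable norm whose cooperation rate does not tend to zero is a copy of SS, and such a norm exists if and only if $b/c<\beta(\kappa)$.*

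**When perceptions are shared.** Uniqueness depends on privacy. Suppose instead that all observers make the same perception errors and start from the same opinions.

For $n\ge1$, take reputations $0,1,\dots,n$, of which only $0$ is helped. Toward a recipient with reputation $0$, cooperation earns $0$ and defection earns $1$. Toward a recipient with reputation $i\ge1$, defection earns $0$, while cooperation earns $i+1$ if $i<n$ and $0$ if $i=n$. The case $n=1$ is SS. Larger $n$ also punishes failures to punish, up to depth $n$.

Helping a recipient with reputation $0$ raises the chance of being helped by $(1-2e_1)(1-2\varepsilon)$. Helping anyone else does not raise it. So for every $b/c>1$ and small $\varepsilon$, the prescribed action is strictly best against every recipient, and no mutant invades. These norms are resetting and pairwise different in behavior. Their cooperation rates tend to one, since every error-free step earns reputation $0$.

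**The idea of the proof.** Suppose that a private observer sees a defection go unpunished. Two actual lapses would explain this, but so would one error in the observer's own perception. The second explanation is far more likely, so it does not pay to punish the apparent failure to punish. Punishment must then be worthwhile without such a threat, and it can be only if the punisher is excused. These are the two rules of SS for a bad recipient. An induction shows that they are forced after every history.

## Formulation of invasion conditions

Let $\Delta(a)=g(1|a1)-g(1|a0)$. This is the loss in the chance of being helped that results from defecting against chain $a$. By (2),
$$\pi(W')-\pi(W)=\int\bigl(g'(1|a)-g(1|a)\bigr)\bigl(c-b\Delta(a)\bigr)\,d\mu(a). \tag{4}$$
Every view has positive probability. Put $F(s,w)=\mathrm E[\Delta(a)\mid\text{view }(s,w)]$. For a variant, (4) becomes
$$\pi(W[s,w,x])-\pi(W)=(1-2e_1)\Pr(s,w)\,\bigl(x-\sigma(s,w)\bigr)\bigl(c-bF(s,w)\bigr). \tag{5}$$

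The following lemma, proved in the SI, says that beliefs forget the remote past.

**Lemma 1.** *Let $\alpha$ be non-constant. Fix $\varepsilon$, a letter $x$ and a word $w$. As $n\to\infty$, $F(s,x^nw)$ converges to a limit that does not depend on $s$.*

Now assume the hypotheses of Theorem 1, and let $0<\gamma_1<\gamma_2<1$ be the two values of $c/b$. We make three reductions.

**Behavior is deterministic.** If $0<\sigma(s,w)<1$, then (5) with $x=0$ and $x=1$ forces $F(s,w)=c/b$ for small $\varepsilon$. This cannot hold at both ratios. Hence $\sigma$ takes values in $\{0,1\}$, and for each view and small $\varepsilon$,
$$\sigma(s,w)=0\ \Rightarrow\ F(s,w)\ge\gamma_2,\qquad \sigma(s,w)=1\ \Rightarrow\ F(s,w)\le\gamma_1. \tag{6}$$
If $\alpha\equiv0$, then $F=0$, which contradicts (6). If $\alpha\equiv1$, the cooperation rate is $e_1$ and we are done. So we may assume that $\alpha$ is not constant.

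An average of numbers in $[0,1]$ equals $0$ or $1$ only if all of them do. Therefore, in any norm,
$$\sigma(s,uw)\in\{0,1\}\ \Rightarrow\ \sigma(s',w)=\sigma(s,uw)\ \text{ for every $s'$ reachable from $s$ by the word $u$.} \tag{7}$$

**The norm is resetting.** Only case (a) needs proof. Fix $w$. By uniformity, there is one $\varepsilon$ at which (6) holds for all views $(s,0^nw)$. Lemma 1 and $\gamma_1<\gamma_2$ then show that $\sigma(s,0^nw)$ is independent of $s$ for all large $n$.

Choose a finite set $T$ of words that separates every pair of reputations with $\sigma(s,\cdot)\ne\sigma(s',\cdot)$. Choose $m$ so large that $\sigma(s,0^mw)$ is independent of $s$ for all $w\in T$. By (7), all reputations reachable by $0^m$ agree on $T$, and hence on all words. Thus $W$ is resetting.

We can now write $\sigma(w)=\sigma(s,0^mw)$. This function satisfies $\sigma(0w)=\sigma(w)$ and $\sigma(u0^mw)=\sigma(w)$.

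**After a reset, the donor cooperates.** Let $I_n$ be the event that an observer perceives the last $n$ letters as $0^n$ and intends to cooperate. Summing (6) over $s$ gives $\mathrm E[\Delta;I_n]\ge\gamma_2\Pr(I_n)$. We also have
$$\Pr(I_n\mid a)=\mathbf 1\{a\text{ ends in }0^n\}\,g(0|a)+O(\varepsilon),\qquad \Delta(a)\le g(0|a0).$$
It follows that $\mu(0^{n+2})\ge\gamma_2\,\mu(0^{n+1})-O(\varepsilon)$ for each $n\ge0$, and so
$$\mu(0^{m+1})\ge\gamma_2^m\,\mu(0)-O(\varepsilon).$$
If $\sigma(\emptyset)=1$ for the empty word, the left side is $O(\varepsilon)$, and hence so is the cooperation rate. It remains to treat $\sigma(\emptyset)=0$.

## Beliefs under rare errors

In this section, $W$ is any resetting norm with non-constant $\alpha$, with $\sigma$ taking values in $\{0,1\}$, and with $\sigma(\emptyset)=0$. We identify words that differ by leading zeros. We align words at their right ends and write $d$ for the Hamming distance.

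Call a letter $x$ that follows $u$ a *deviation* if $x\ne\sigma(u)$. Let $\mathrm{piv}(u)$ be the number of letters of $0^\infty u$ whose reversal changes $\sigma$. The SI shows that each $g(x|0^\infty u)$ is asymptotic to a positive multiple of $\varepsilon^j$ for an integer $0\le j\le n_0$, and that a deviation has probability
$$g(1-\sigma(u)\,|\,0^\infty u)=(\kappa+\mathrm{piv}(u))\,\varepsilon+O(\varepsilon^2). \tag{8}$$
We can therefore define an integer *rank* $r(u)$ and a *weight* $\omega(u)>0$ by
$$Q(u):=\prod_i g(u_i\,|\,0^\infty u_1\cdots u_{i-1})\sim\omega(u)\,\varepsilon^{r(u)} .$$
A prescribed letter adds nothing to the rank. A deviation adds at least one, and exactly one if the word before it has a pivotal letter.

Suppose that an observer perceives $y$. We regard any word $u$ as a possible *explanation* of $y$, with *price* $r(u)+d(u,y)$. Put $\delta(u)=\sigma(u1)-\sigma(u0)$.

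**Lemma 2.** *Suppose that every cheapest explanation of $y$ is obtained from $y$ by changing some ones, possibly none, into zeros. Let $\Phi(y)$ be the average of $\delta(u)$ over the cheapest explanations, with weights $\omega(u)$. There is $\ell\ge m$, depending only on $W$ and an upper bound for $r(y)$, such that*
$$\mathrm E\bigl[\Delta\mid \text{the last letters are perceived as }0^\ell y,\ \text{the actual chain before them is }z\bigr]\to\Phi(y)$$
*as $\varepsilon\to0$, uniformly in $z$.*

The proof is in the SI. Given $z$, the observer's earlier perceptions and opinions are independent of the later letters and of how they are perceived. Averaging over $z$ thus gives $F(s,0^\ell y)\to\Phi(y)$. The same limit holds, uniformly, if we condition on the whole perceived chain.

We next describe the words that will turn out to be the cheapest explanations. A *run* is a maximal block of ones. Define
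$$\tau(y)=\mathbf 1\{y\text{ ends in a run of odd length}\},\qquad v(y)=\sum_{\text{runs}}\lceil \text{length}/2\rceil .$$
Then $\tau(yx)=x(1-\tau(y))$ and $v(yx)=v(y)+\tau(yx)$. So $\tau$ is the rule of SS, and $v$ counts the defections that SS regards as unjustified.

A word is *even* if all its runs have even length. It is *regular* if no odd run is followed by a zero. A regular word is either even or of the form $u1$ with $u$ even.

**Lemma 3.** *For all words, $v(u)+d(u,y)\ge v(y)$. Let $E(y)$ be the set of regular $u$ for which equality holds. Its members are exactly the words obtained from $y$ as follows.*

- *In each odd run followed by a zero, change exactly one letter, at an odd position of the run, to zero.*
- *If $y$ ends in an odd run, change at most one such letter in that run.*

*Proof.* Reversing one letter changes $v$ by at most one, which gives the inequality. Equality requires each successive reversal on the way from $y$ to $u$ to lower $v$. A reversal lowers $v$ exactly when it splits an odd run into two even, possibly empty, pieces. No reversal inside an even piece lowers $v$. Regularity requires that every odd run followed by a zero is split. ∎

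We will use three consequences.

- **(E1)** $E(y)$ is nonempty, and its members other than $y$ have smaller $v$. If $y$ is even, then $E(y)=\{y\}$.
- **(E2)** If $\tau(y)=0$, all members of $E(y)$ are even. If $y$ is regular, all members other than $y$ are even.
- **(E3)** If $\tau(y)=1$, then $E(y)$ is the disjoint union of the sets $E(u)$ over those $u\in E(y)$ with $\tau(u)=1$.

## A derivation of the stable norm

We now complete the proof of Theorem 1. Whenever Lemma 2 applies to $y$, condition (6) gives
$$\sigma(y)=0\ \Rightarrow\ \Phi(y)\ge\gamma_2,\qquad \sigma(y)=1\ \Rightarrow\ \Phi(y)\le\gamma_1. \tag{9}$$
We prove by induction the statement
$$H(k):\qquad \sigma(y)=\tau(y)\ \text{ whenever } v(y)\le k.$$
$H(0)$ says that $\sigma(\emptyset)=0$. Assume $H(k)$.

**Ranks.** The first $k+1$ letters at which $v$ increases are deviations. Hence $r(u)\ge\min\{v(u),k+1\}$. If $v(u)\le k$ and $u$ is not regular, a zero after an odd run is a further deviation, so $r(u)>v(u)$.

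Every even word $u$ is one reversal away from a word $t1$ with $t$ even and $v(t)\le v(u)$. To see this, change a final $0$ to $1$, or a final $11$ to $01$. If $v(u)\le k-1$, then $H(k)$ shows that this reversal is pivotal. Therefore $r(u)=v(u)$ for every regular $u$ with $v(u)\le k$.

**Cheapest explanations.** Combining these bounds with Lemma 3 gives the following.

- If $v(y)\le k$, the cheapest explanations of $y$ are exactly the members of $E(y)$.
- If $v(y)=k+1$, the members of $E(y)\setminus\{y\}$ have price $k+1$. Every other $u\ne y$ has price at least $k+2$. The word $y$ itself has price $r(y)\ge k+1$.

In each use of (9) below, the cheapest explanations will be exactly $E(y)$, so Lemma 2 applies.

**Step 1: An unjustified defection is punished.** Let $u$ be even with $v(u)\le k$. Then $\sigma(u)=0$ and $\Phi(u)=\delta(u)$. By (9), $\delta(u)>0$, and so
$$\delta(u)=1,\qquad \sigma(u1)=1. \tag{10}$$
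The reversal described above is therefore pivotal also when $v(u)=k$. In that case $r(u1)=k+1$.

**Step 2: Irregular words are judged as by SS.** Let $y$ be irregular with $v(y)=k+1$. Its shortest irregular prefix is $t10$, with $t$ even and $v(t)\le k$. By (10), the last zero of this prefix is a deviation. Together with the $k+1$ letters at which $v$ increases, this gives $r(y)\ge k+2$. The cheapest explanations of $y$ are thus the members of $E(y)$, all of which have $v\le k$.

If $\tau(y)=0$, then (E2) and (10) give $\Phi(y)=1>\gamma_1$. Hence $\sigma(y)=0$.

If $\tau(y)=1$, then by (E3), $\Phi(y)$ is an average of values $\Phi(u)$ with $v(u)\le k$ and $\tau(u)=1$. By $H(k)$ and (9), each of these is at most $\gamma_1$. So $\Phi(y)<\gamma_2$, and $\sigma(y)=1$.

**Step 3: The punisher is excused.** Let $u$ be even with $v(u)=k$. Since $r(u1)=k+1$, the cheapest explanations of $u1$ form $E(u1)$. By (E2) and (10), all of them other than $u1$ have $\delta=1$. Since $\sigma(u1)=1$, condition (9) gives $\Phi(u1)<1$, and hence $\delta(u1)<1$. Step 2 gives $\sigma(u10)=0$. Therefore $\sigma(u11)=0$.

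**Step 4: Cooperation resumes.** With the same $u$, suppose that $\sigma(u110^i)=0$ for all $i\le j$, and let $y=u110^j$. Then $r(y)=k+1$, so $y$ is its own unique cheapest explanation. By (9), $\delta(y)=1$, and hence $\sigma(y0)=0$. By induction, $\sigma(u110^j)=0$ for all $j$.

Every word with $v=k+1$ is irregular, or equals $u1$ or $u110^j$ with $u$ even and $v(u)=k$. This proves $H(k+1)$, and therefore $\sigma=\tau$.

Finally, fix a reputation $s$. Since a power of $P_0+P_1$ is positive, every reputation $s'$ is reachable from $s$ by some word $0^mu$. By (7), $\alpha(s')=\tau(u)$. If $P_x(s',s'')>0$, then in the same way $\alpha(s'')=\tau(ux)=x(1-\alpha(s'))$. Thus $W$ is a copy of SS, and Theorem 1 is proved. ∎

## A calculation of the stable range

We now prove Theorem 2. For SS we have $\sigma=\tau$, $m=1$, $n_0=2$ and $\delta=1-\tau$. The paragraphs on ranks and cheapest explanations used only $H(k)$. Hence the cheapest explanations of every word $y$ are the members of $E(y)$.

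**Beliefs.** Let $u$ be even and end in exactly $2l$ ones, where $l\ge0$. Its pivotal letters are the $l$ ones at even positions counted from the end, and the zero just before these $2l$ letters. By (8), a defection after $u$ has probability asymptotic to $(\kappa+l+1)\varepsilon$. So the weight of a regular word is a product over its runs, in which a run of length $2l$ or $2l-1$ contributes $(\kappa+1)_l$.

Suppose that $y$ ends in a run of length $2j+1$. Leaving this run intact contributes the factor $(\kappa+1)_{j+1}$ and gives $\delta=0$. Splitting it into pieces of lengths $2l$ and $2(j-l)$ contributes $(\kappa+1)_l(\kappa+1)_{j-l}$ and gives $\delta=1$. The factors from the other runs cancel in the average. Therefore
$$\Phi(y)=\begin{cases}1,&\tau(y)=0,\\[2pt] R_j/(1+R_j),& y\text{ ends in a run of length }2j+1.\end{cases} \tag{11}$$
Thus $R_j$ is the limiting odds that a recipient who appears bad after $2j+1$ successive defections is good in the eyes of the population.

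**When $b/c>\beta(\kappa)$.** Choose $j$ maximizing $R_j$, and let $y=1^{2j+1}$. Then $\Phi(y)=1/\beta(\kappa)>c/b$. By Lemma 2 and (5), the variant $\mathrm{SS}[\mathrm G,0^\ell y,0]$ invades for all small $\varepsilon$. This proves (ii).

**When $1<b/c<\beta(\kappa)$.** By (11), there is $\eta>0$ such that $(1-2\tau(y))(b\Phi(y)-c)\ge2\eta$ for all $y$. Let $Y$ be the whole perceived chain. It almost surely contains a zero, so $\tau(Y)$ is defined. The advantage of the action prescribed by SS is
$$A(Y)=(1-2\tau(Y))\,\bigl(b\,\mathrm E[\Delta\mid Y]-c\bigr),\qquad |A|\le b+c .$$

Fix $k$. A word with at most $k$ ones has at most $2k$ deviations, so its rank is bounded. Hence one $\ell$ serves in Lemma 2 for all such words. Put $L=(k+1)(\ell+1)$, and call $Y$ *sparse* if its last $L$ letters contain at most $k$ ones. A sparse chain ends in $0^\ell y$ for one of finitely many words $y$ with at most $k$ ones. Therefore, for small $\varepsilon$,
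$$A(Y)\ge\eta\quad\text{for all sparse }Y. \tag{12}$$
The SI shows that the cooperation rate is $1-O(\varepsilon)$ and that
$$\Pr(Y\text{ is not sparse})=O(\varepsilon^{k/2-2}). \tag{13}$$

Let $W'$ be any norm, with intention probabilities $\sigma'$, and fix one of its reputations $s_0$. Let $Y_n$ be the last $n$ letters of $Y$, and put $\rho_n=|\sigma'(s_0,Y_n)-\tau(Y)|$. Since initial opinions wash out, (4) and (12) give
$$\frac{\pi(\mathrm{SS})-\pi(W')}{1-2e_1}=\lim_{n\to\infty}\mathrm E[\rho_nA]\ \ge\ \eta\liminf_{n\to\infty}\mathrm E[\rho_n]-(\eta+b+c)\Pr(Y\text{ is not sparse}). \tag{14}$$
The last term does not depend on $W'$, and $k$ is arbitrary. This proves the bound on the supremum in (i).

Suppose that $W'$ is not a copy of SS. Then $\sigma'(s,0u)\ne\tau(u)$ for some $s$ and $u$, since otherwise the last paragraph of the proof of Theorem 1 would apply with $m=1$. Given the actual chain, each perceived letter has probability at least $\varepsilon$. For large $n$, the mutant therefore has the view $(s,0u)$ with probability at least $\mathrm{const}\cdot\varepsilon^{q}$, where $q=n_0(W')+|u|+1$. Hence $\mathrm E[\rho_n]\ge\mathrm{const}\cdot\varepsilon^q$. Choosing $k$ with $k/2-2>q$ makes (14) positive for small $\varepsilon$. Copies of SS earn the same payoff as SS, so SS is stable.

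Finally, consider the variants $\mathrm{SS}[s,w,x]$ in which $w$ has at most $k$ ones. If $|w|\ge L$, every chain $Y$ ending in $w$ is sparse. Under SS the view is almost surely determined by $Y$, so (5) and (12) show that none of these variants invades. Only finitely many variants have $|w|<L$. Thus SS is uniformly stable, which completes (i). Part (iii) is proved in the SI. ∎

**Remarks on the order of limits.** One might ask for a single bound on $\varepsilon$ that serves for all mutants. No norm with non-vanishing cooperation has this property at two ratios. By Theorem 1, such a norm would be a copy of SS. Then SS would satisfy (6) for all views at a fixed $\varepsilon$. But $\sigma(\mathrm G,1^n)\ne\sigma(\mathrm B,1^n)$ for every $n$, which contradicts Lemma 1. So the bound must depend on the mutant. By Theorem 2, the advantage left to any mutant in the stable range is smaller than every power of $\varepsilon$.

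## Discussion and conclusion

This study classified second-order norms under rare private perception errors without bounding the number of reputations. Under the hypotheses of Theorem 1, a cooperative norm helps a recipient exactly when the perceived chain ends in an even number of defections. The alternation of good and bad classes found for SS in [6] is therefore forced by stability. Extra reputations give no new stable cooperative behavior, and they do not raise the threshold $\beta(\kappa)$.

Richer mutants do affect the threshold. The condition for punishing an isolated defection is $b/c<1+1/R_0=2+\kappa$. For every $\kappa>0$ we have $R_1>R_0$, so the binding condition comes from a longer run of defections. This is why the threshold grows only like $\sqrt\kappa$. At $\kappa=0$, the range $1<b/c<2$ agrees with the one obtained for assessment errors and restricted mutants [7, 9].

Several ideas come from earlier work. Conditioning other people's opinions on one's own is the method of Murase and Hilbe [9]; here we condition on arbitrary views. The chain of actions has the structure of the overlapping-generations game of Bhaskar [11]. The reduction to resetting norms and the remark on the order of limits adapt an argument of Mailath and Morris [12], that private beliefs forget what a strategy may continue to remember. Stability under vanishing mistakes goes back to Selten [13], and comparing events by the number of errors they require is standard in equilibrium selection [14]. The new step is the induction that determines the unknown norm together with the beliefs it generates.

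The results have several limits. First, they concern second-order norms in an infinite population with full observation. They do not cover norms that use the donor's earlier reputation, as in [8, 10], or that reassess the recipient. Second, they do not cover polymorphic populations, or norms tuned to $b/c$ and the error rates, such as generous scoring [15]. Third, we have not decided the boundary case $b/c=\beta(\kappa)$, or whether uniformity can be dropped for norms that are not resetting.

## Supplementary Information

**The stationary distribution and the proof of Lemma 1.** We use the Ruelle–Perron–Frobenius theorem [16, Theorem 1.7] in the following form. Let $\varphi$ be a function on chains whose variation among chains with the same last $n$ letters decays exponentially in $n$. Put $\mathcal Lf(a)=\sum_xe^{\varphi(ax)}f(ax)$. Then there are $\lambda>0$, a continuous function $\psi>0$ and a probability measure $\nu$ such that, for every continuous $f$,
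$$\int\mathcal Lf\,d\nu=\lambda\int f\,d\nu,\qquad \lambda^{-n}\mathcal L^nf\to\psi\int f\,d\nu\quad\text{uniformly}.$$

If $\alpha$ is constant, the letters of the chain are independent and $\mu$ is unique. Otherwise, by (1), the theorem applies to $\varphi(ax)=\log g(x|a)$. Since $\mathcal L1=1$, we have $\lambda=1$ and $\psi=1$. Hence $\nu$ is the unique stationary distribution.

Let $\chi(x|x')$ equal $1-\varepsilon$ if $x=x'$ and $\varepsilon$ otherwise. The theorem also applies to
$$\mathcal L_xf(a)=\sum_{x'}g(x'|a)\,\chi(x|x')\,f(ax').$$
Write $\mathcal L_w=\mathcal L_{w_1}\cdots\mathcal L_{w_{|w|}}$. Let $\nu_x$ be the measure associated with $\mathcal L_x$, and let $p_s(a)$ be the $s$-component of $p(a)$. By Bayes' rule,
$$F(s,x^nw)=\frac{\int p_s\,\mathcal L_x^n\mathcal L_w\Delta\,d\mu}{\int p_s\,\mathcal L_x^n\mathcal L_w1\,d\mu}\ \longrightarrow\ \frac{\int\mathcal L_w\Delta\,d\nu_x}{\int\mathcal L_w1\,d\nu_x}.$$
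The limit does not depend on $s$. ∎

**Expansion of the action probabilities.** Put $J=m(n_0+1)$, and divide an actual block $0^J$ into $n_0+1$ blocks $0^m$. With probability at least $1-(m\varepsilon)^{n_0+1}$, an observer perceives one of them correctly. Its intention then does not depend on anything before that block.

Consequently, for fixed $u$ and uniformly in $z$, $g(x|z0^Ju)$ is within $O(\varepsilon^{n_0+1})$ of a polynomial in $\varepsilon$ that does not depend on $z$. By (1), the lowest term of this polynomial has a positive coefficient and degree at most $n_0$. This gives the asymptotic form used in the main text, and also
$$g(x|z0^Ju)=g(x|0^\infty u)\,(1+O(\varepsilon))\quad\text{uniformly in }z. \tag{S1}$$

For (8), note that with probability $1-O(\varepsilon^2)$ at most one letter of $0^{2m}u$ is misperceived. One block $0^m$ is then intact, so the intention equals $\sigma$ of the perceived word. It differs from $\sigma(u)$ with probability $\mathrm{piv}(u)\varepsilon+O(\varepsilon^2)$. Adding the action error gives (8).

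**Proof of Lemma 2.** Let $\bar r\ge r(y)$ be an integer. Put $K=n_0J+\bar r$, $\ell=(K+1)(J+1)$ and $w=0^\ell y$. Given $z$, an actual word $t$ of length $|w|$ has unnormalized posterior weight
$$\varepsilon^{d(t,w)}(1-\varepsilon)^{|w|-d(t,w)}\prod_ig(t_i\,|\,zt_1\cdots t_{i-1}).$$
For $t=w$, apply (1) to the first $J$ factors and (S1) to the others. This weight is at least $\mathrm{const}\cdot\varepsilon^K$, uniformly in $z$.

If the first $\ell$ letters of $t$ contain no block $0^J$, they contain more than $K$ ones. All such words together have weight $O(\varepsilon^{K+1})$, and hence posterior probability $O(\varepsilon)$.

Write every other $t$ as $t'u$, where $t'$ is its shortest prefix ending in $0^J$. Given $t'$, the word $u$ ranges over all words of a fixed length, which is at least $|y|$. This range includes every cheapest explanation of $y$. By (S1), the conditional weight of $u$ is proportional to
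$$Q(u)\,\varepsilon^{d(u,y)}(1+O(\varepsilon)),$$
and $\Delta(zt'u)=\delta(u)+O(\varepsilon)$. The conditional expectation of $\Delta$ given $z$ and $t'$ therefore tends to $\Phi(y)$, uniformly in $z$. There are finitely many $t'$, and the lemma follows. ∎

**Proof of (13) and the cooperation rate of SS.** Write $|u|_1$ for the number of ones in $u$. If $\tau(u)=0$, an observer who perceives $0u$ correctly intends to cooperate. So $g(1|z0u)\le e_1+(|u|+1)\varepsilon$ for all $z$. After any chain ending in $0$, the next letters thus form a given word $u$ with probability $O(\varepsilon^{v(u)})=O(\varepsilon^{|u|_1/2})$.

By (1) with $n_0=2$, a run continues at each step with probability at most $1-\mathrm{const}\cdot\varepsilon^2$. Summing a geometric series gives
$$\mu(1^n)=\sum_{j\ge n}\mu(01^j)=O(\varepsilon^{-2})\,\mu(01^n)=O(\varepsilon^{n/2-2}).$$
In particular, $\mu(1)=\sum_{j=1}^{5}\mu(01^j)+\mu(1^6)=O(\varepsilon)$.

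Every word $t$ has the form $1^n$ or $1^n0u$, so $\mu(t)=O(\varepsilon^{|t|_1/2-2})$. If $t$ is perceived as $w$ and $|w|_1>k$, then $|t|_1+d(t,w)>k$. Summing $\mu(t)\varepsilon^{d(t,w)}$ over the finitely many such pairs of length $L$ proves (13). ∎

**Proof of Theorem 2(iii).** Let $\xi=\kappa+1$ and $U_j=\sum_{l=0}^j(\xi)_l(\xi)_{j-l}$. Writing $2\xi+j=(\xi+l)+(\xi+j-l)$ in each term gives $(2\xi+j)U_j=2\bigl(U_{j+1}-(\xi)_{j+1}\bigr)$. Hence
$$R_0=\frac1\xi,\qquad R_{j+1}=\frac{(\xi+j/2)R_j+1}{\xi+j+1}. \tag{S2}$$
Thus $R_{j+1}$ is a weighted average of $R_j$ and $2/(j+2)$. The sequence increases while $R_j<2/(j+2)$, which cannot last forever. Let $j^*$ be the first index with $R_j\ge2/(j+2)$. This inequality persists afterwards, so the sequence is nonincreasing from $j^*$ on, and $R_{j^*}$ is its maximum.

For $0\le\kappa\le1$ we have $R_0\le R_1=2/(\kappa+2)$ and $R_1\ge2/3$. The maximum is therefore $R_1$, and $\beta(\kappa)=2+\kappa/2$.

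In general, (S2) gives $R_j\le(j+1)/\xi$, and the averaging property gives $R_{j^*}\le2/(j^*+1)$. Multiplying these yields $R_{j^*}^2\le2/\xi$, which is the lower bound on $\beta$.

For the upper bound, let $D_j=\xi+j(j+1)/2$. We claim that $R_j\ge(j+1)/D_j$. This holds for $j=0$, and the induction step follows from (S2) and the identity
$$\bigl[(j+2)\xi+j(j+1)\bigr]D_{j+1}-(j+2)(\xi+j+1)D_j=j(j+1)\xi\ \ge0 .$$
Hence $1/R_j\le\xi/(j+1)+j/2$. Taking $j+1=\lceil\sqrt{2\xi}\,\rceil$ gives $\beta(\kappa)-1\le\sqrt{2\xi}$. ∎
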